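\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}

\title{Constant-Round Local Differential Privacy for Long Walks\\ and Katz Centrality at Polynomial Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known algorithms that accurately count walks in sparse graphs under edge local differential privacy (LDP) spend about one round of communication per step. We show that this is unnecessary. Fix $\epsilon,\delta>0$ and consider $n$-node graphs, directed or undirected, whose out-degrees are at most a public bound $d\ge n^{\delta}$. A constant number of rounds of pure $\epsilon$-edge LDP suffices to publish the number of walks of every length $k\le d^{3/2-\delta}$ from every node, with additive error $o(d^k)$. On directed graphs the exponent $3/2$ is optimal, even with unlimited rounds. For attenuation factor $(1-1/K)/d$ with $2\le K\le d^{3/2-\delta}$, constantly many rounds also give every Katz centrality with error $\tO(K/d+K^2/d^{3/2})$. On directed graphs, unlimited rounds improve this by at most logarithmic factors. Finally, for directed graphs with $d$ at least a sufficiently large power of $\log n$ and $k\le d^{1/3}$, the number of rounds needed for error $d^k/10$ is $\Theta(\min\{k,\log n/\log d\})$. In each round our server fits a matrix to samples of its own current error, and then follows long walks in the fitted matrix without asking the users.
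\end{abstract}

\section{Introduction}

The relationships in a social network are sensitive, yet most of its useful statistics depend on them. Differential privacy \cite{DMNS} limits what a publication reveals about any one relationship. Local differential privacy (LDP) \cite{KLNRS} also removes the trusted curator. In its graph version, edge LDP \cite{Qin,IMC}, each user keeps an adjacency list and sends only randomized messages to a server.

Betzer, Suppakitpaisarn and Hillebrand \cite{BSH} showed how to publish statistics that depend on long chains of these lists: the number of walks from each node, which they call paths, and Katz centrality. In each round, every user adds up the values last published by their neighbors and publishes a noisy, clipped sum. Walks of length $k$ therefore take $k$ rounds, and Katz centrality takes more and more rounds as the attenuation factor approaches its critical value. Rounds are costly, since each one waits for all users.

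One round per step looks unavoidable. A user sees only one step of a walk, and each query is built from the answers to the previous one. The server could collect the whole graph by randomized response, but a sum over the neighbors of a node then has noise of order $\sqrt n$, which overwhelms smaller degrees. We ask how many rounds are really needed.

\subsection{Our Contribution}

Our answer can be summarized in one statement.
\begin{quote}
For a fixed privacy budget and a degree bound $d\ge n^\delta$, a constant number of rounds counts the walks of every length $k\le d^{3/2-\delta}$ from every node with error $o(d^k)$. On directed graphs, no number of rounds achieves this for $k\ge d^{3/2}$.
\end{quote}

Section~3 gives the algorithm, and Section~4 analyzes it. In the same range of degrees and lengths, Theorem~\ref{thm:long} also publishes Katz centrality in constantly many rounds.

On an irregular graph, $d^k$ may be far larger than the true counts. We therefore work with any public growth bound $C\lambda^k$ in which $C$ is at most a small power of $\lambda$. Corollary~\ref{cor:mult} gives multiplicative estimates without knowledge of the growth rate, provided that the leading eigenvalue is polynomial in $n$ and the entries of its eigenvector are comparable. The theorems also cover random walks on every graph of large minimum out-degree, however irregular.

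Section~5 gives lower bounds for directed graphs, where an edge is known only to its tail. Theorem~\ref{thm:acc} shows that, for a given degree bound, our Katz error is optimal up to logarithmic factors among protocols with unlimited rounds. It also gives the barrier at length $d^{3/2}$. Theorem~\ref{thm:rounds} shows that one round per step is needed for short walks. For $d$ at least polylogarithmic and $k\le d^{1/3}$, we obtain the round complexity $\Theta(\min\{k,\log n/\log d\})$.

\subsection{Related Works}

Hu, Wang and Dong \cite{HWD} count all walks of a fixed length $k$ in $k-1$ rounds with error $\tO(\sqrt n\,d^{k-1})$. Chen and Peng \cite{CP} count any fixed pattern with $h$ nodes in two rounds with error $O(n^{h-3/2})$. Their degree-dependent algorithm uses about one round per edge of the pattern. These works publish one total for a pattern of constant size, whereas our walks can have polynomial length. Eden et al.\ \cite{ELRS} prove lower bounds for triangle counting. Fan et al.\ \cite{Fan} publish spectral approximations with a trusted curator. For tabular data, pointer chasing separates consecutive numbers of sequentially interactive rounds \cite{JMR}. Our results show that walk counts stop behaving like pointer chasing after about $\log n/\log d$ steps.

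Several ingredients have precedents. Fitting a matrix with bounded row sums to noisy sketches appears in \cite{CP}, and is related to the projection mechanism \cite{NTZ}. Learning a solver from test vectors of the homogeneous equation is the idea of bootstrap multigrid \cite{BAMG}. Chains of shifted systems are used in \cite{AJSS}, and our fit uses robust value iteration \cite{Iyengar}. Purely private substitutes for Gaussian noise are known \cite{HT,CP}; we prove the form that we need. Our round lower bound truncates likelihood ratios in the spirit of \cite{SER}. The main new step is Lemma~\ref{lem:fit}. It shows that one private round can shrink the error at all nodes by a polynomial factor, with no assumption of symmetry or expansion.

\section{Preliminaries}

\subsection{Notations}

The input is a directed graph on $[n]$ with adjacency matrix $A$. User $v$ holds only the row $a_v\in\{0,1\}^n$. Undirected graphs are the case of symmetric $A$. Throughout, $0<\epsilon\le1$, $n$ is sufficiently large, and $\tO$ hides powers of $\log n$.

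For a matrix $Y$, we write $\|Y\|$ for the largest \emph{Euclidean} norm of a row and $\|Y\|_\infty$ for the largest $\ell_1$ norm of a row. Thus $\|UY\|\le\|U\|_\infty\|Y\|$. For a single column, both equal the largest absolute entry. The usual vector norms are $|\cdot|_1$ and $|\cdot|_2$. Inequalities between matrices are entrywise. A probability is \emph{negligible} if it is $n^{-\omega(1)}$.

\begin{definition}
A \emph{noise of level $\nu$} is a random matrix generated by first drawing a covariance matrix $\Gamma$ with diagonal at most $\nu^2$, and then drawing independent $\mathcal N(0,\Gamma)$ columns.
\end{definition}

A sum of independent noises of levels $\nu_1,\nu_2$ has level $\nu_1+\nu_2$. Suppose that $\Xi$ has level $\nu$, at most $n^3$ rows and at most $w$ columns, where $w\ge\ln^2n$. By Gaussian concentration,
\begin{equation}\label{eq:tail}
\|\Xi\|\le2\nu\sqrt w\quad\text{except with negligible probability.}
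\end{equation}

A procedure \emph{realizes} an ideal random output with failure $\beta$ if, on every admissible input, its output is within total variation distance $\beta$ of the ideal one. By coupling, failures add when procedures are composed.

\subsection{Local Differential Privacy for Graph Data Mining}

In each round the server publishes a query, which may depend on its coins and all earlier replies. The users then reply simultaneously. The transcript consists of the server's coins and all replies.

\begin{definition}[$\epsilon$-edge LDP \cite{Qin}]
A protocol is $\epsilon$-edge LDP if flipping one bit of one list multiplies the probability of any set of transcripts by at most $e^\epsilon$.
\end{definition}

Budgets add under adaptive composition. An undirected edge belongs to two lists, so it is protected with budget $2\epsilon$ \cite{IMC}.

The users' coins are independent. Hence, given the server's coins, the density of the first $j$ rounds factors as
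\begin{equation}\label{eq:factor}
\prod_v L_v^j(a_v),
\end{equation}
where the function $L_v^j$ is determined by the first $j-1$ rounds and the reply of $v$ in round $j$. Privacy implies that, for almost every transcript, flipping a bit of $a_v$ changes $L_v^j(a_v)$ by a factor of at most $e^\epsilon$.

\subsection{Sensitivity and Noise Mechanism}

Our analysis needs Gaussian noise, while we want pure privacy. The next lemma provides both.

\begin{lemma}\label{lem:noise}
Let $y_1,\dots,y_n\in\RR^w$ satisfy $|y_u|_2\le1$, and let $\kappa=10\sqrt{\ln2n}$. There is a density $g$ on $\RR^w$, within total variation distance $n^{-12}$ of the standard Gaussian, such that
\[
g\Big(z+\sum_u c_uy_u\Big)\le e^{\kappa|c|_1}g(z)\qquad\text{for all }z\in\RR^w,\ c\in\RR^n.
\]
\end{lemma}

\begin{proof}
Let $Q=\{z:|\langle z,y_u\rangle|\le\kappa\text{ for all }u\}$ and $F(z)=\operatorname{dist}(z,Q)^2/2$. Set $g=\varphi e^F/\E e^{F(\xi)}$, where $\xi$ is standard Gaussian with density $\varphi$. The gradient of $-|z|_2^2/2+F(z)$ is minus the projection of $z$ onto $Q$. It lies in $Q$, which gives the displayed inequality. It remains to bound the normalizing constant.

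We use the inequality of Tsirelson and Vitale \cite{Vitale}: for every bounded nonempty $\mathcal K\subset\RR^w$,
\[
\E\exp\Big(\sup_{x\in\mathcal K}\big(\langle\xi,x\rangle-|x|_2^2/2\big)\Big)\le\exp\Big(\E\sup_{x\in\mathcal K}\langle\xi,x\rangle\Big).
\]
Let $\Psi_\tau(\xi)$ be the supremum on the left for $\mathcal K=\tau\operatorname{conv}\{\pm y_u\}$. It is nondecreasing in $\tau$, and $\E e^{\Psi_\tau}\le e^{\tau\sqrt{2\ln2n}}\le e^{\kappa\tau/4}$. Put $F'(z)=\operatorname{dist}(z,Q/2)^2/2$. Convex duality gives $F'=\sup_{\tau\ge0}(\Psi_\tau-\kappa\tau/2)$. By monotonicity,
\[
\E e^{F'}\le\int_0^\infty\frac\kappa2e^{-\kappa\tau/2}\,\E e^{\Psi_\tau}\,d\tau\le2.
\]
The set $Q$ contains every point within distance $\kappa/2$ of $Q/2$. Thus $F\le F'-\kappa^2/8$ outside $Q$, while $F=0$ on $Q$. Therefore $\E e^F\le1+2e^{-\kappa^2/8}\le1+n^{-12}$. So $g\ge\varphi/(1+n^{-12})$, which bounds the distance.
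\end{proof}

\subsection{Number of Walks and Katz Centrality}

The number of walks of length $k$ from $v$ is $W^{(k)}[v]=(A^k\one)[v]$. The Katz centrality with attenuation factor $\alpha$ is $\mathit{Katz}[v]=\sum_{k\ge1}\alpha^kW^{(k)}[v]$.

\begin{definition}
A matrix $P$ is a \emph{step matrix of scale $\lambda\le n$} if each row $P_v$ is a public function of $a_v$, has entries in $[0,1/\lambda]$, and changes by at most $2/\lambda$ in $\ell_1$ when one bit is flipped. It has \emph{growth constant} $C$ on the input graph if $\|P^k\|_\infty\le C$ for all $k\ge0$.
\end{definition}

The main example is $P=A/\lambda$. Its growth condition says that $W^{(k)}[v]\le C\lambda^k$, and it holds with $C=1$ when all out-degrees are at most $\lambda$. A second example is $P_v=a_v/\max\{|a_v|_1,\lambda\}$, for which $C=1$ always. This is the random-walk matrix when all out-degrees are at least $\lambda$.

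Given a public $f\in[-1,1]^n$ and an integer $K\ge2$, we consider two tasks.
\begin{itemize}
\item The \emph{walk task} is to estimate $P^kf$ for all $k\le K$.
\item The \emph{Katz task} is to estimate $\sum_{k\ge1}\gamma^kP^kf$ for a public $\gamma\in[0,1-1/K]$.
\end{itemize}
The error is the largest absolute error of any entry. For $P=A/\lambda$, $f=\one$ and $\gamma=\alpha\lambda$, the targets are $W^{(k)}[v]/\lambda^k$ and $\mathit{Katz}[v]$. Both $\lambda$ and $C$ are public. The growth condition is needed only for accuracy.

\section{Our Estimator of Katz Centrality and Number of Walks}

The users only ever run Algorithm~\ref{alg:mult}. It is the round of \cite{BSH}, applied to many vectors at once.

\begin{algorithm}[ht]
\KwIn{Public $Y\in\RR^{n\times w}$, radius $t$, budget $\epsilon_0$}
\textbf{[Server]} Form $\widehat Y$ from $Y/t$ by clipping each row to Euclidean norm at most $1$, and publish it\;
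\textbf{[User $v$]} Draw $z$ from the density of Lemma~\ref{lem:noise} for the rows of $\widehat Y$\;
\textbf{[User $v$]} Send $P_v\widehat Y+\sigma_0z$, where $\sigma_0=2\kappa/(\lambda\epsilon_0)$\;
\textbf{[Server]} Return $t$ times the matrix of replies\;
\caption{One round of private multiplication}\label{alg:mult}
\end{algorithm}

\begin{theorem}\label{thm:priv}
A protocol that accesses the lists only through at most $\epsilon/\epsilon_0$ calls of Algorithm~\ref{alg:mult} is $\epsilon$-edge LDP on all graphs.
\end{theorem}

\begin{proof}
Flipping a bit shifts a reply, measured in units of $\sigma_0$, by a combination of the rows of $\widehat Y$ whose coefficients have $\ell_1$ norm at most $2/(\lambda\sigma_0)=\epsilon_0/\kappa$. By Lemma~\ref{lem:noise}, each call is $\epsilon_0$-edge LDP. Composition completes the proof.
\end{proof}

Both tasks ask for the solution of a linear system $x=b+Tx$ of some dimension $N$. For the Katz task, we take $N=n$, $T=\gamma P$ and $b=f$, and subtract $f$ at the end. For the walk task, we take $N=n(K+1)$, $b=(f,0,\dots,0)$ and
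\[
T(y_0,\dots,y_K)=(0,Py_0,\dots,Py_{K-1}).
\]

\begin{lemma}\label{lem:sys}
Let $P$ have growth constant $C$, and define $\sigma,H,X$ by
\[
\begin{array}{l|ccc}
&\sigma&H&X\\\hline
\text{walk task}&\sqrt K\sigma_0&1+C\sqrt{K/\lambda}&C\\
\text{Katz task}&\sigma_0&1+CK/\sqrt\lambda&CK
\end{array}
\]
Then $\|T^j\|_\infty\le C$ for all $j$, and $R=\sum_{j\ge0}T^j$ satisfies $\|R\|_\infty\le2CK$, $\|R\|\le H$ and $\|Rb\|\le X$.

Given $Y$ with $\|Y\|\le t$, one call of Algorithm~\ref{alg:mult} realizes $TY+t\Omega$ with failure $n^{-11}$. Here $\Omega$ has independent centered Gaussian entries, whose standard deviations depend only on the row and are at most $\sigma$.
\end{lemma}

\begin{proof}
For $j\ge1$, the matrix $P^j=P^{j-1}P$ has entries at most $C/\lambda$ and row sums at most $C$. Hence $\|P^j\|\le C/\sqrt\lambda$. In the Katz task, the bounds follow by summing geometric series. In the walk task, the powers $P^0,\dots,P^K$ occupy disjoint blocks of a row of $R$. So $\|R\|_\infty\le C(K+1)$ and $\|R\|^2\le1+KC^2/\lambda$, and $Rb=(P^kf)_{k\le K}$.

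To multiply in the walk task, place the first $K$ blocks of $Y$ side by side and use radius $t\sqrt K$. In both tasks nothing is clipped, and we apply Lemma~\ref{lem:noise} to each of the $n$ users.
\end{proof}

We now describe how to save rounds. For any public matrix $B$ with $I-B$ invertible, the update
\[
y\ \leftarrow\ (I-B)^{-1}(b+Ty-By)
\]
takes one round and multiplies the error $y-x$ by $(I-B)^{-1}(T-B)$. The choice $B=0$ advances one step per round. We do not need $B$ to be close to $T$. We only need the two to agree on the current error, and we may choose $B$ after seeing the replies.

The error is unknown, but its distribution can be sampled. We start from a very large Gaussian vector, so that the initial error is almost a centered Gaussian. Alongside it we run \emph{test columns} with $b=0$. Their solution is zero, so their errors are visible. Each round fits $B$ to a fresh batch of them. Since the rows of $T$ are bounded in $\ell_1$, a batch much smaller than $N$ suffices.

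We state the algorithm for an abstract oracle, because it will be nested. Let $U\ge0$ be an unknown $N\times N$ matrix, and let $x\in\RR^{N\times m}$ be unknown with $\|x\|\le1$. Let $\bar x$ be $x$ followed by $r$ batches of $p$ zero columns, for $w=m+rp$ columns in total. An \emph{oracle of level $\nu$} takes $t\ge1$ and $Y$ with $\|Y-\bar x\|\le t$, and returns
\begin{equation}\label{eq:oracle}
\bar x+U(Y-\bar x)+t\,\Xi.
\end{equation}
Here $\Xi$ is a fresh noise of level $\nu$ whose law does not depend on $x$, $Y$ or $t$.

\begin{algorithm}[ht]
\KwIn{Oracle \eqref{eq:oracle} of level $\nu$, bounds $C,M$, rate $\rho$, batch size $p$, number of steps $r$}
Set $t_j=\rho^{\,j+1-r}$, and draw $Y_0\in\RR^{N\times w}$ with independent $\mathcal N(0,t_0^2/(4w))$ entries\;
\For{$j=1$ \KwTo $r$}{
$Z\gets\text{oracle}(Y_{j-1},t_{j-1})$\;
Let $Y',Z'$ be the columns of $Y_{j-1},Z$ in batch $j$\;
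Find $B_j\ge0$ with $\|B_j\|_\infty\le C$, $\|Z'-B_jY'\|\le2\nu t_{j-1}\sqrt p$ and $\|\sum_{i\ge0}B_j^i\|_\infty\le2M$ (take $B_j=0$ if the search fails)\;
$Y_j\gets(I-B_j)^{-1}(Z-B_jY_{j-1})$, with batches $1,\dots,j$ set to zero\;
}
\Return the first $m$ columns of $Y_r$\;
\caption{Fitted iteration, run by the server}\label{alg:fit}
\end{algorithm}

The search works as follows. The first conditions confine row $v$ of $B_j$ to a compact convex set $\mathcal C_v$ of nonnegative vectors. Starting from $\phi=0$, repeatedly replace $\phi$ by
\[
\phi'[v]=1+\min_{q\in\mathcal C_v}\langle q,\phi\rangle.
\]
Stop when $\phi'\le\phi+\one/2$, and let $B_j$ consist of the minimizers. Suppose that every $U_v$ lies in $\mathcal C_v$ and that $\|\sum_iU^i\|_\infty\le M$. The iterates are then nondecreasing and at most $M$, so the search stops within $2NM+1$ steps. At that point $\one\le2(I-B_j)\phi$, and telescoping gives $\sum_iB_j^i\one\le2\phi\le2M\one$. The search is declared failed if some $\mathcal C_v$ is empty or an iterate exceeds $M$.

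\section{Theoretical Analysis of Our Algorithms}

\subsection{Walks of Moderate Length}

\subsubsection{Main Theorem}

\begin{theorem}\label{thm:mod}
Let $P$ be a step matrix of scale $\lambda$ with growth constant $C$. Put
\[
\rho=\frac{C^{3/2}K^{5/4}\ln^2n}{\sqrt{\epsilon\lambda}}\ \text{ for the walk task},\qquad
\rho=\frac{C^{3/2}K\ln^2n}{\sqrt{\epsilon\lambda}}\ \text{ for the Katz task},
\]
and suppose that $\rho\le1/2$. For every $1\le r\le10\ln n$ there is an $r$-round $\epsilon$-edge LDP protocol whose error is $\tO(C^2K^{3/2}/(\epsilon\lambda))$ for the walk task and $\tO(C^2K^2/(\epsilon\lambda))$ for the Katz task, except with probability $\sqrt{n\lambda CK}\,\rho^{r-1}+1/n$.
\end{theorem}

Since $CK\le\lambda\le n$, we get failure probability $2/n$ with $O(\log n/\log(1/\rho))$ rounds. If $\lambda=n^\beta$ for a fixed $\beta>0$ and $CK/\epsilon=n^{o(1)}$, then $\lfloor1/\beta\rfloor+3$ rounds succeed with probability $1-o(1)$.

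\subsubsection{Proofs}

We use the following theorem on Gaussian samples.

\begin{lemma}[Theorem 1 of \cite{RWY}]\label{lem:re}
Let $Y'\in\RR^{N\times p}$ have independent $\mathcal N(0,\Sigma)$ columns, where $\Sigma$ has diagonal at most $\tau^2$. With probability at least $1-c'e^{-cp}$, for universal $c,c'>0$, every $q\in\RR^N$ satisfies
\[
\frac{|q^\top Y'|_2}{\sqrt p}\ge\frac14|\Sigma^{1/2}q|_2-9\tau\sqrt{\frac{\ln N}p}\,|q|_1.
\]
\end{lemma}

\begin{lemma}\label{lem:fit}
Suppose that $\|U\|_\infty\le C$, $\|\sum_iU^i\|_\infty\le M$, $N\le n^3$, $r\le n$, $p\ge\ln^2n$, and
\begin{equation}\label{eq:rate}
144M\Big(\nu\sqrt w+C\sqrt{\ln N/p}\Big)\le\rho\le1.
\end{equation}
Then Algorithm~\ref{alg:fit} realizes $x+\Xi'$ with failure $\sqrt{Nw}\,\rho^{r-1}+n^{-\omega(1)}$. Here $\Xi'$ is a noise of level $\rho/(2\sqrt w)$ whose law does not depend on $x$.
\end{lemma}

\begin{proof}
Let $D_j=Y_j-\bar x$ and $\tau_j=t_j/(2\sqrt w)$. On the columns that have not been set to zero,
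\begin{equation}\label{eq:err}
D_j=(I-B_j)^{-1}\big((U-B_j)D_{j-1}+t_{j-1}\Xi_j\big).
\end{equation}
The matrix $D_0$ is Gaussian with mean $-\bar x$, whose Frobenius norm is at most $\sqrt N$. By Pinsker's inequality, replacing this mean by zero costs at most $\sqrt N/(2\tau_0)=\sqrt{Nw}\,\rho^{r-1}$ in total variation. We analyze the resulting process, in which \eqref{eq:oracle} is used whether or not a query is admissible. Since $\bar x$ vanishes on all batches, the process $(D_j,B_j)$ does not involve $x$.

Condition on the covariances $\Gamma_1,\dots,\Gamma_r$ of the oracle noises. Each column now has its own independent initial value and noise. The matrices $B_1,\dots,B_j$ depend only on the randomness of batches $1,\dots,j$. Given that randomness, the remaining columns of $D_j$ are therefore independent $\mathcal N(0,\Sigma_j)$ vectors with a common covariance $\Sigma_j$.

We show by induction that $\Sigma_j$ has diagonal at most $\tau_j^2$, except with negligible probability. This holds for $j=0$. Assume it for $j-1$. By \eqref{eq:tail} applied to batch $j$ of $\Xi_j$,
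\[
\|Z'-UY'\|\le2\nu t_{j-1}\sqrt p.
\]
So the search succeeds. Each row $q^\top$ of $U-B_j$ then satisfies $|q|_1\le2C$ and
\[
|q^\top Y'|_2/\sqrt p\le4\nu t_{j-1}=8\nu\sqrt w\,\tau_{j-1}.
\]
Lemma~\ref{lem:re} holds for all $q$ at once, so it applies although $q$ depends on $Y'$. It gives
\[
|\Sigma_{j-1}^{1/2}q|_2\le\big(32\nu\sqrt w+72C\sqrt{\ln N/p}\big)\tau_{j-1}.
\]
In a remaining column, every entry of $(U-B_j)D_{j-1}+t_{j-1}\Xi_j$ thus has standard deviation at most $(34\nu\sqrt w+72C\sqrt{\ln N/p})\tau_{j-1}$. By the triangle inequality in $L^2$, multiplying by $(I-B_j)^{-1}$ increases this bound by a factor of at most $2M$. By \eqref{eq:rate}, the result is at most $\rho\tau_{j-1}=\tau_j$, which completes the induction.

Now \eqref{eq:tail} gives $\|D_j\|\le2\tau_j\sqrt w=t_j$, and $t_j\ge1$ for $j<r$. Hence all queries are admissible except with negligible probability. Finally, let $\Xi'$ have the covariance $\Sigma_r$, replaced by zero in the negligible event that its diagonal exceeds $\tau_r^2=\rho^2/(4w)$.
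\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mod}]
Take $\epsilon_0=\epsilon/(10\ln n)$, $U=T$, $M=2CK$, $x=Rb/X$, $m=1$ and $p=\lceil C/\sigma\rceil$. Let $\bar b$ be $b/X$ padded with zero columns. An admissible query has $\|Y\|\le2t$, and $\bar b+TY=\bar x+T(Y-\bar x)$. By Lemma~\ref{lem:sys}, one round realizes an oracle of level $2\sigma$.

We have $\sigma_0=\Theta(\ln^{3/2}n/(\epsilon\lambda))$, so $\rho\le1/2$ implies $C/\sigma\ge\ln^2n$. Also $C/\sigma\le w\le4rC/\sigma$. The left side of \eqref{eq:rate} is therefore
\[
O\big(CK\sqrt{C\sigma\ln n}\big)=O(\rho/\ln^{3/4}n),
\]
and Lemma~\ref{lem:fit} applies. Since $\sigma\ge2\kappa r/\lambda$, we have $w\le C\lambda/2$ and $Nw\le n\lambda CK$.

After multiplication by $X$, the error has level at most $X\rho\sqrt{\sigma/C}$. A Gaussian tail bound over the $N$ entries costs a factor $O(\sqrt{\ln n})$ and gives the stated errors. Privacy follows from Theorem~\ref{thm:priv}.
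\end{proof}

\subsection{Walks of Length up to $\lambda^{3/2-\delta}$}

\subsubsection{Theorems}

In this subsection, all constants and all exponents of logarithms may depend on $\delta$.

\begin{theorem}\label{thm:long}
For every $\delta\in(0,1/2]$ there is a constant $c_\delta$ with the following property. Let $P$ be a step matrix of scale $\lambda\ge(\ln n)^{c_\delta}$ with growth constant $C$. Suppose that $C/\epsilon\le\lambda^{\delta/20}$ and $K\le\lambda^{3/2-\delta}$. Then there are $\epsilon$-edge LDP protocols with $O\big((\log n/\log\lambda)^{\lceil40/\delta\rceil}\big)$ rounds whose errors, with probability at least $1-n^{-3}$, are
\[
\tO\Big(\frac{C^2}\epsilon\Big(\frac{\sqrt K}\lambda+\frac K{\lambda^{3/2}}\Big)\Big)\ \text{for the walk task},\qquad
\tO\Big(\frac{C^2}\epsilon\Big(\frac K\lambda+\frac{K^2}{\lambda^{3/2}}\Big)\Big)\ \text{for the Katz task}.
\]
In particular, the number of rounds is constant when $\lambda\ge n^\delta$.
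\end{theorem}

The next statement gives relative errors and does not require a public growth rate.

\begin{corollary}\label{cor:mult}
Fix $\delta\in(0,1/2]$. Let $d\ge n^\delta$ and $C$ be public, with $C/\epsilon\le d^{\delta/50}$. Suppose that $Ah=\lambda_1h$ for some unknown $\lambda_1\ge d$ and $h\in[1,C]^n$. Then a constant-round $\epsilon$-edge LDP protocol publishes $W^{(k)}[v]$ within a factor $1\pm d^{-\delta/2}$, for all $v$ and all $k\le d^{3/2-\delta}$, with probability at least $1-1/n$.
\end{corollary}

\subsubsection{Proofs}

Condition \eqref{eq:rate} limits the value of $M$ that one fitted iteration can handle. We get past this limit by using the solver for one shifted system as the oracle for the next. A refinement step stops the noise from growing along the chain.

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Set
\[
\Lambda=\lambda^{\delta/20},\quad J=\lceil40/\delta\rceil,\quad r=1+\Big\lceil\frac{7\ln n}{\ln\Lambda}\Big\rceil,\quad p=\lceil\Lambda^{10}\rceil,\quad S=(2(J+1)r)^J,
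\]
and $\epsilon_0=\epsilon/S$. The number $S$ is at most polylogarithmic. We choose $c_\delta$ so that $\Lambda$ exceeds each of the polylogarithmic factors below. In both tasks,
\[
\sigma H=\tO\big((C/\epsilon)\lambda^{-\delta}\big)=\tO(\Lambda^{-19}),\qquad\text{so}\qquad\nu:=3\sigma H\le\Lambda^{-12}.
\]
We also have $C\le\Lambda$ and $2CK\le\lambda^2\le\Lambda^J$.

Let $s_i=1+\Lambda^{-i}$ for $1\le i<J$, let $s_J=1$, and put
\[
R_i=(s_iI-T)^{-1}=\sum_{j\ge0}s_i^{-j-1}T^j.
\]
Then $0\le R_i\le R$. By Lemma~\ref{lem:sys}, $\|R_i\|\le H$ and $\|R_i\|_\infty\le C\Lambda^i$ for all $i\le J$. Let $m_i=1+(J-i)rp$, which is at most $\Lambda^{11}$ for $i\ge0$.

We construct procedures $\mathrm{Solve}_1,\dots,\mathrm{Solve}_J$ with the following guarantee.
\begin{quote}
Given public $c\in\RR^{N\times m_i}$ and a bound $t\ge\|R_ic\|$, $\mathrm{Solve}_i$ realizes $R_ic+t\,\Xi$, where $\Xi$ is a noise of level $\nu$ whose law does not depend on $c$ or $t$.
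\end{quote}
Failures are added up at the end. By scaling, we may assume that $x=R_ic$ satisfies $\|x\|\le1$. Write $w=m_i+rp=m_{i-1}$, and let $\bar c,\bar x$ be $c,x$ padded to $w$ columns.

\medskip\noindent\emph{Step 1: a rough solver.}
For $i=1$, let $U=T/s_1$. Then $(\bar c+TY)/s_1=\bar x+U(Y-\bar x)$, so one round realizes an oracle of level $2\sigma$. Here $\sum_jU^j=s_1R_1$.

For $i>1$, let $\mu=s_{i-1}-s_i\le\Lambda^{1-i}$ and $U=\mu R_{i-1}$. Then
\[
R_{i-1}(\bar c+\mu Y)=\bar x+U(Y-\bar x).
\]
For an admissible query of radius $t$, this matrix has norm at most $1+Ct\le2\Lambda t$. Thus $\mathrm{Solve}_{i-1}$ realizes an oracle of level $2\Lambda\nu$. Moreover, $(I-U)^{-1}=I+\mu R_i$ is nonnegative, so it bounds all partial sums of $\sum_jU^j$.

In both cases $\|U\|_\infty\le C$, $\|\sum_jU^j\|_\infty\le2\Lambda^2$, and the oracle has level $2\Lambda\nu$. The left side of \eqref{eq:rate} is at most
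\[
288\Lambda^2\big(2\Lambda^{-11/2}+\Lambda^{-4}\sqrt{3\ln n}\big)\le1/\Lambda.
\]
We apply Lemma~\ref{lem:fit} with $\rho=1/\Lambda$. It gives a \emph{rough solver}, which has the guarantee of $\mathrm{Solve}_i$ with level $1/(2\Lambda\sqrt w)$ in place of $\nu$. Its own failure is at most $\sqrt{Nw}\,\Lambda^{1-r}+n^{-\omega(1)}\le2n^{-5}$.

\medskip\noindent\emph{Step 2: refinement.}
Let $\theta=4\sigma H\sqrt w$, so that $1/\lambda\le\theta\le1/2$. Let $X_j=\max\{2(2/\Lambda)^j,4\theta\}$ and $x_0=0$. For $j=0,\dots,J$, the server multiplies $x_j$ by $T$ with radius $2$ and forms the noisy residual
\[
c_j=c-s_ix_j+Tx_j+2\Omega_j,\qquad\text{for which}\qquad R_ic_j=x-x_j+2R_i\Omega_j.
\]
It runs the rough solver on $c_j$ with the bound $X_j$, and adds the answer to $x_j$. This gives
\begin{equation}\label{eq:ref}
x_{j+1}=x+2R_i\Omega_j+X_j\Xi'_j.
\end{equation}

We check that these calls are admissible. The entries of $\Omega_j$ are independent, so $2R_i\Omega_j$ has level $2\sigma H$. By \eqref{eq:tail}, $\|2R_i\Omega_j\|\le\theta$ and $\|\Xi'_j\|\le1/\Lambda$, except with negligible probability. Hence $\|R_ic_0\|\le1+\theta\le X_0$, and inductively
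\[
\|x_{j+1}\|\le1+\theta+2/\Lambda\le2,\qquad\|R_ic_{j+1}\|\le2\theta+X_j/\Lambda\le X_{j+1}.
\]

Since $(2/\Lambda)^J\le\Lambda^{-J/2}\le1/\lambda$, we have $X_J=4\theta$. By \eqref{eq:ref}, $x_{J+1}-x$ is a noise of level $2\sigma H+8\sigma H/\Lambda\le\nu$, and its law does not depend on $c$. The procedure $\mathrm{Solve}_i$ returns $x_{J+1}$.

\medskip\noindent\emph{Step 3: accounting.}
Each $\mathrm{Solve}_i$ makes $J+1$ multiplications and $(J+1)r$ oracle calls. So $\mathrm{Solve}_J$ takes at most $S$ rounds, and it is private by Theorem~\ref{thm:priv}. Every rough solve is preceded by a multiplication of its own, so there are at most $S$ of them. The total failure is $O(Sn^{-5})$.

We call $\mathrm{Solve}_J$ on $b$ with the bound $X$. With probability at least $1-n^{-3}$, every entry has error $O(\sigma HX\sqrt{\ln n})$. The values in Lemma~\ref{lem:sys} give the stated bounds.
\end{proof}

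\begin{proof}[Proof of Corollary~\ref{cor:mult}]
Comparing $\one$ with $h$ gives $\lambda_1^k/C\le W^{(k)}[v]\le C\lambda_1^k$. So $A/\lambda$ has growth constant $C$ whenever $\lambda\ge\lambda_1$.

Let $K_1=2$ and $K_{i+1}=\min\{\lfloor d^{\delta/50}\rfloor K_i,\lfloor d^{3/2-\delta}\rfloor\}$. The final length is reached in $O(1)$ stages. The server keeps an interval containing $\lambda_1$, initially $[d,n]$. Stage $i$ proceeds as follows.
\begin{enumerate}
\item Place a geometric grid of ratio $e^{1/K_i}$ in the interval, starting from its upper end.
\item For all grid points $\lambda$ in parallel, run the walk protocol of Theorem~\ref{thm:long} with $P=A/\lambda$ and $K=K_i$.
\item Select the largest $\lambda$ whose estimate of $W^{(K_i)}[1]/\lambda^{K_i}$ is at least $1/(4C)$, and abort if there is none.
\item Replace the interval by $[\max\{d,\lambda(8C^2)^{-1/K_i}\},\lambda]$.
\end{enumerate}

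There are $\tO(d^{\delta/50})$ runs, and we split $\epsilon$ evenly according to this bound. Every run with $\lambda\ge\lambda_1$ meets the hypotheses of Theorem~\ref{thm:long}. With probability at least $1-1/n$, all these runs have error $\tO(d^{-47\delta/50})\le1/(10C)$.

The smallest grid point that is at least $\lambda_1$ has true value at least $1/(eC)$, so it passes the test. The selected $\lambda$ is therefore at least $\lambda_1$, and its true value is at least $1/(8C)$. This gives $(\lambda_1/\lambda)^{K_i}\ge1/(8C^2)$, so the new interval contains $\lambda_1$.

In the run selected in the last stage, every target $W^{(k)}[v]/\lambda^k$ is at least $1/(8C^3)$. The relative error is thus $\tO(d^{-44\delta/50})\le d^{-\delta/2}$.
\end{proof}

\section{Lower Bounds}

In this section, a protocol \emph{achieves} an error if, on every directed $n$-node graph with out-degrees at most $d$, it meets that error at all nodes with probability at least $3/4$. The attenuation factor is $\alpha=(1-1/K)/d$, and $K\ge2$.

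\subsection{Theorems}

\begin{theorem}\label{thm:rounds}
Let $r\ge1$ and $(50(r+1)d)^{2r+1}\ln n\le n$. If $K>r$, no $r$-round $\epsilon$-edge LDP protocol achieves error $d^K/4$ for $W^{(K)}$. If $K>2(r+1)$, none achieves error $K/4$ for Katz centrality.
\end{theorem}

Together with Theorem~\ref{thm:mod}, this determines the round complexity for moderate lengths.

\begin{corollary}\label{cor:tight}
Fix $\epsilon$, and let $c$ be a sufficiently large constant. Suppose that $(\ln n)^c\le d<n$ and $K\le d^{1/3}$. The least number of rounds in which $\epsilon$-edge LDP achieves error $d^K/10$ for $W^{(K)}$ is $\Theta(\min\{K,\log n/\log d\})$. The same holds for Katz centrality with error $K/10$.
\end{corollary}

The last theorem allows any number of rounds.

\begin{theorem}\label{thm:acc}
Let $d$ be sufficiently large, $n\ge2d$ and $1/d\le\epsilon\le1$. Any error achieved by an $\epsilon$-edge LDP protocol is
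\[
\Omega\Big(d^K\min\Big\{1,\frac K{\epsilon d^{3/2}}\Big\}\Big)\ \text{for }W^{(K)},\qquad
\Omega\Big(\min\Big\{K,\frac K{\epsilon d}+\frac{K^2}{\epsilon d^{3/2}}\Big\}\Big)\ \text{for Katz centrality}.
\]
\end{theorem}

Take $\lambda=d$ and $C=1$ in Theorem~\ref{thm:long}. Its Katz error is then optimal up to logarithmic factors throughout its range, and so is its walk error when $K\ge d$. For $K\ge\epsilon d^{3/2}$, error $o(d^K)$ is impossible.

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
Let $k=r+1$, $t_j=(25kd)^{2(j-1)}(4d+5\ln n)$ and $\ell=\lceil4900\,d\,t_r\rceil$.

\medskip\noindent\emph{The graph.}
There are layers $V_1,\dots,V_k$, each made of $d$ blocks of $\ell$ pairs of nodes. In each pair, independently, a random node has sign $+$ and the other has sign $-$. Let $\chi$ denote all the signs.

For $i<k$, each node of $V_i$ picks an independent uniform pair in every block of $V_{i+1}$, and points to the member of its own sign. Positive nodes of $V_k$ point to $d$ fixed nodes of a complete directed graph on $d+1$ further nodes. Negative nodes of $V_k$ have no out-edges. This uses at most $10^4kd^2t_r\le(50kd)^{2r+1}\ln n\le n$ nodes, and the others are isolated.

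A positive node of $V_1$ has $d^j$ walks of every length $j$, and Katz centrality $K-1$. A negative one has no walk longer than $r$, and Katz centrality at most $r$. It therefore suffices to show that the sign of a fixed node of $V_1$ cannot be guessed with probability $3/4$. Fix the server's coins. Write $\Pi_j$ for the first $j$ rounds and $\mathbb P$ for the joint law of the signs and the transcript.

\medskip\noindent\emph{One user.}
A \emph{blind} list consists of an independent uniform node from each block of the next layer. For $v\in V_i$ with $i<k$, and a sign $\varsigma$, use \eqref{eq:factor} to define
\[
Z_v^j(\varsigma)=\ln\frac{\text{mean of $L_v^j$ over the list of a node of sign $\varsigma$, given the signs in $V_{i+1}$}}{\text{mean of $L_v^j$ over a blind list}}.
\]
Let $Z_v^0=0$ and $\Delta_v^j=Z_v^j(\chi_v)-Z_v^{j-1}(\chi_v)$. Any two of these lists differ in at most $2d$ bits, and $\epsilon\le1$. So $|\Delta_v^j|\le4d$.

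Fix a transcript and $\varsigma$, and view $Z=Z_v^j(\varsigma)$ as a function of the $d\ell$ independent pair signs of $V_{i+1}$. Averaging over them gives a blind list, so $\E e^Z=1$. The numerator is an average of $\ell$ terms, one for each pair of a given block. Flipping a pair changes one term, and all terms, before and after, are within a factor $e^2$ of each other. Hence $Z$ changes by at most $(e^2-1)/\ell\le7/\ell$.

By the bounded differences inequality, $Z-\E Z$ is sub-Gaussian with variance proxy $s^2=49d/(4\ell)\le1$. Since $\E e^Z=1$, we get $-s^2/2\le\E Z\le0$. Thus
\begin{equation}\label{eq:mcd}
\Pr\big[|Z|>2s\sqrt t\,\big]\le2e^{-t}\qquad(t\ge1).
\end{equation}
Put $b_j=2s\sqrt{t_j}\le0.1$. Call $v$ \emph{loud} in round $j$ if $|Z_v^{j}(\varsigma)|>b_j$ or $|Z_v^{j-1}(\varsigma)|>b_j$ for some $\varsigma$.

\medskip\noindent\emph{Induction over rounds.}
Let $\mathcal G_j$ be the event that
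\[
\sum_{v\in V_i}\Delta_v^{j'}\le500\,d^2t_{j'}\qquad\text{for all }1\le j'\le j\text{ and }i\le k-j'.
\]
The event $\mathcal G_0$ always holds. For $1\le j\le r$, let $\mathbb Q_j$ be the law in which the users of $V_1,\dots,V_{k-j+1}$ use blind lists. When $j=1$, those of $V_k$ use empty lists. Under $\mathbb Q_j$, the transcript is independent of the signs in these layers. By \eqref{eq:mcd}, each $v\in V_1\cup\dots\cup V_{k-j}$ is loud in round $j$ with $\mathbb Q_j$-probability at most $8e^{-t_j}$.

By \eqref{eq:factor}, the density of $(\chi,\Pi_{j-1})$ under $\mathbb P$ relative to $\mathbb Q_j$ is
\[
\exp\Big(\sum_{j'<j}\ \sum_{i\le k-j+1}\ \sum_{v\in V_i}\Delta_v^{j'}\Big).
\]
On $\mathcal G_{j-1}$ this is at most $e^{t_j-t_1}$, because $500k^2d^2t_{j-1}+t_1\le t_j$ for $j\ge2$. For $v\in V_1\cup\dots\cup V_{k-j}$, let $\beta_v=\mathbb Q_j[v\text{ is loud in round }j\mid\chi,\Pi_{j-1}]$. Then
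\[
\E_{\mathbb P}\big[\beta_v1_{\mathcal G_{j-1}}\big]\le8e^{-t_1}=8e^{-4d}n^{-5}.
\]

Given $(\chi,\Pi_{j-1})$, the replies of round $j$ are independent under $\mathbb P$. The reply of $v$ has density $e^{\Delta_v^j}\le e^{4d}$ relative to its conditional law under $\mathbb Q_j$. So, on $\mathcal G_{j-1}$ and apart from probability $16n^{-4}$, none of these users is loud and $\sum_v\beta_v\le1$.

A user who is not loud has $|\Delta_v^j|\le2b_j$. Write $e^{2\Delta}=(e^\Delta-1)^2+2e^\Delta-1$, and use that $e^{\Delta_v^j}$ has conditional mean one under $\mathbb Q_j$. This gives
\[
\E_{\mathbb P}\big[e^{\Delta_v^j}1_{v\text{ not loud}}\mid\chi,\Pi_{j-1}\big]
=\E_{\mathbb Q_j}\big[e^{2\Delta_v^j}1_{v\text{ not loud}}\mid\chi,\Pi_{j-1}\big]\le1+5b_j^2+\beta_v.
\]
We multiply over the $2d\ell$ users of a layer $V_i$ with $i\le k-j$, and apply Markov's inequality. Apart from a further probability $n^{-5}$,
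\[
\sum_{v\in V_i}\Delta_v^j\le10d\ell b_j^2+1+5\ln n=490d^2t_j+1+5\ln n\le500d^2t_j.
\]
Thus each round adds at most $17n^{-4}$ to the probability that $\mathcal G_j$ fails or that a user of $V_1\cup\dots\cup V_{k-j}$ is loud.

\medskip\noindent\emph{Conclusion.}
With probability $1-o(1)$, no user of $V_1$ is loud in round $r$. Let $\{v,v'\}$ be a pair in $V_1$. No node points to it. Given the transcript and all other signs, the log odds that $v$ is positive are therefore
\[
Z_v^r(+)+Z_{v'}^r(-)-Z_v^r(-)-Z_{v'}^r(+).
\]
This is at most $0.4$ in absolute value when neither user is loud. Any guess is thus correct with probability at most $0.6+o(1)<3/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
At least one round is needed to tell the empty graph from one in which all out-degrees are $d$. If $d^{4r+3}\le n$, then $50(r+1)d\le d^2$ and $\ln n\le d$, so Theorem~\ref{thm:rounds} applies. This gives the lower bound.

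In Theorem~\ref{thm:mod} with $\lambda=d$ and $C=1$, we have $\rho\le d^{-1/24}$. So $O(\log n/\log d)$ rounds give error $o(d^K)$ for walks and $o(K)$ for Katz centrality.

Alternatively, as in \cite{BSH}, start from $\one$ and apply Algorithm~\ref{alg:mult} $3K$ times in sequence, with $P=A/d$ and radius $2$. With high probability, every $W^{(k)}/d^k$ with $k\le3K$ gets error $\tO(K^2/d)=o(1)$. The remaining terms of the Katz series add up to at most $e^{-3}K<K/20$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Let $G_0$ contain all edges, in both directions, between two sets $V,V'$ of $d$ nodes. Let $t=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. A user of $V$ \emph{drops} by deleting $t$ fixed out-edges. Let $\xi_v\in[1/e,e]$ be the likelihood ratio of the transcript when only $v$ drops, relative to $G_0$. It has mean one under $G_0$.

If only $v$ drops, its Katz centrality falls from $K-1$ by at least $(K-1)t/d$. An event of probability $3/4$ under $G_0$ keeps probability at least $3/(4e)>1/4$. So the Katz error is $\Omega(K/(\epsilon d))$.

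Now let each user of $V$ drop independently with probability $q=1/(10\sqrt d)$. By \eqref{eq:factor}, the likelihood ratio relative to $G_0$ is $\prod_v(1+q(\xi_v-1))$. Since $-\ln(1+z)\le-z+z^2$ for $z\ge-1/2$, the Kullback--Leibler divergence of the transcript law under $G_0$ from this mixture is at most $dq^2(e-1)^2<0.03$. The total variation distance is below $0.13$.

With probability at least $0.9$, the number of deleted edges is $\eta d^2$ for some $\eta\ge1/(40\epsilon d^{3/2})$. For every $u\in V'$, we then have exactly
\[
W^{(k)}[u]=d^k(1-\eta)^{\lfloor k/2\rfloor}.
\]
So, for all $k\ge K$, this count falls below $d^k$ by a fraction $\Omega(\min\{1,K/(\epsilon d^{3/2})\})$. As $\sum_{k\ge K}(1-1/K)^k\ge K/4$, the Katz centrality of $u$ falls by at least $K/4$ times this fraction. An error below half of either gap would distinguish the two laws with advantage at least $0.75-0.35>0.13$, a contradiction.
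\end{proof}

\section{Conclusion}

On graphs of polynomial degree with a public growth bound, walks of length up to $\lambda^{3/2-\delta}$ and the corresponding Katz centralities can be published under pure edge LDP in constantly many rounds. For directed graphs with a given degree bound, this range of lengths is optimal in the exponent, and the Katz error is optimal up to logarithmic factors.

The saving in rounds has costs. Each user sends polynomially many numbers per round, and the constants in Theorem~\ref{thm:long} are large. The server solves polynomially many linear systems and second-order cone programs, but we do not give an efficient exact sampler for the noise of Lemma~\ref{lem:noise}. Using Gaussian noise instead changes an $S$-round transcript by at most $Sn^{-11}$ in total variation, and so gives approximate privacy with the same accuracy. We leave open whether $O(\log n/\log d)$ rounds suffice for all lengths up to $d^{3/2-\delta}$. We also do not prove the lower bounds for undirected graphs, where both endpoints can report an edge.

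\end{document}
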